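\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mvc}{\mathsf{vc}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\prt}{\operatorname{par}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}

\title{The Time--Space Trade-off of Ordered Memoized Search\\ for Quantified Boolean Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantified Boolean formula (QBF) with $m$ clauses can be decided in $O^*(2^m)$ time and polynomial space. Williams lowered the base to $1.709$, and Chen and Yao to $1.685$, by storing exponentially many solved subproblems. We determine how much this method can gain from a smaller table. For $\log m\le s\le m/2$, we construct a QBF on which every memoized search that follows the quantifier order and keeps at most $2^s$ entries takes $2^{m-O(s\log(m/s))}$ steps. This bound is unconditional and allows any replacement policy, so within this method every base below $2$ requires exponential space. We match it with a deterministic algorithm that decides every QBF in $O^*(2^{m-\Omega(s\log(m/s))})$ time and $O^*(2^s)$ space. We also consider Chen and Yao's $O^*(k^{\mvc})$ bound for quantified $k$-SAT, where $\mvc$ is the vertex cover number of the conflict graph. Its base is optimal for every $k\ge3$, unless CNF-SAT with $n$ variables and $n^{k-1}/\log n$ clauses of arbitrary width can be solved in $O^*((2-\delta)^n)$ time for some $\delta>0$.
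\end{abstract}

\section{Introduction}
The number of clauses $m$ is one of the standard parameters for exact satisfiability algorithms. If a variable occurs with both signs, each of its values satisfies a clause, and otherwise no branching on it is needed. Backtracking therefore takes $O^*(2^m)$ time and polynomial space, where $O^*(\cdot)$ omits polynomial factors. For Boolean satisfiability (SAT), better branching rules give $O^*(1.223^m)$ time, still in polynomial space~\cite{cxz}.

For quantified Boolean formulas (QBF), the prefix restricts the branching order, and the improvements on $2^m$ come from memory instead. Williams~\cite{williams} obtained $O^*(1.709^m)$ time by dynamic programming over sets of unsatisfied clauses. Chen and Yao~\cite{cy} present the method as a memoized search and prove the bound $O^*(1.685^m)$. Both bounds apply to space as well as time. Chen and Yao also solve quantified $k$-SAT in $O^*(k^{\mvc})$ time and polynomial space, where $\mvc$ is the size of a minimum vertex cover (MVC) of the conflict graph.

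These results leave two questions. Can memoized search achieve a base below $2$ with a small, carefully managed table? Can the base $k$ be lowered?

\subsection{Our contributions}
We answer the first question in a model that we call \emph{ordered memoized search} (Definition~\ref{def:model}). The model contains the algorithm of~\cite{cy} under any evaluation schedule and any replacement policy, including lookups by subsumption. It also contains level-ordered cube resolution.

\begin{theorem}\label{thm:lower}
There is a constant $c_1$ such that, for all integers $m,s$ with $\log m\le s\le m/2$, some true QBF with at most $m$ clauses and $O(m)$ variables has the following property. Every ordered memoized search for it with at most $2^s$ table entries takes at least $2^{m-c_1s\log(m/s)}$ steps.
\end{theorem}

In particular, a table of size $2^{o(m)}$ forces $2^{m-o(m)}$ steps. The factor $\log(m/s)$ cannot be removed. We show that the same table can be reused to save a factor $2^{\Omega(s)}$ every time the number of unsatisfied clauses shrinks by a suitable constant factor.

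\begin{theorem}\label{thm:upper}
There are a constant $c_2>0$ and a deterministic algorithm that, given a QBF with $n$ variables and $m$ clauses and an integer $s$ with $\log m\le s\le m/2$, decides the QBF in $O^*(2^{m-c_2s\log(m/s)})$ time and $O^*(2^s)$ space. On true formulas, it performs an ordered memoized search with $O(n2^s)$ entries.
\end{theorem}

On the formulas of Theorem~\ref{thm:lower}, polynomial factors are $2^{O(s)}$. Hence, up to such factors, the best worst-case time of ordered memoized search with $2^s$ entries is
$$2^{m-\Theta(s\log(m/s))}.$$
For polynomial space this is $2^{m-\Theta(\log^2m)}$. For base $2-\varepsilon$ with small $\varepsilon$, a table of size $2^{\Theta(\varepsilon m/\log(1/\varepsilon))}$ is necessary and sufficient.

Theorem~\ref{thm:lower} needs no hypothesis, but it concerns only the stated model. Our answer to the second question is conditional and applies to all algorithms.

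\begin{theorem}\label{thm:vc}
Fix $k\ge3$ and $0<\varepsilon<1$. Suppose that quantified $k$-SAT with prefix $\exists^*\forall^*\exists^*$ can be solved in $O^*((k-\varepsilon)^{\mvc})$ time. Then, for some $\delta>0$, CNF-SAT with $n$ variables and at most $n^{k-1}/\log n$ clauses of arbitrary width can be solved in $O^*((2-\delta)^n)$ time.
\end{theorem}

The recent subexponential algorithm for $k$-SAT~\cite{openai} needs fixed width and is not known to give this conclusion. Wu and Xu~\cite{wuxu} study a hypothesis that excludes it for deterministic algorithms.

\subsection{Related Work}
\noindent\textbf{Algorithms for QBF}. The closest results are those of~\cite{williams,cy}, whose states and branching rule we use. We know of no earlier lower bound on the memory needed to beat $2^m$. Calabro, Impagliazzo and Paturi~\cite{cip} and Santhanam and Williams~\cite{sw} study QBF in terms of the number of variables. Conflict graph parameters for SAT are due to Ganian and Szeider~\cite{gs}. Theorem~\ref{thm:vc} combines the idea from~\cite{cip} of checking a formula with a sublinear number of auxiliary variables and the grouping technique of~\cite{lms}.

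\noindent\textbf{Time--space trade-offs}. Koivisto and Parviainen~\cite{kp} trade space for time in dynamic programming for permutation problems. Beame et al.~\cite{bips} model memoization for SAT by proof systems. Trade-offs for resolution with superlinear space are proved in~\cite{bbi,bnt}, using parity constraints on long, narrow graphs. They do not approach $2^m$, which is far above the cost of SAT. Our formulas also use a chain of parity constraints, and parity is a familiar source of QBF lower bounds~\cite{bcj}. The recursive division into time intervals comes from pebbling~\cite{lt}, and checking a claim by bisection is standard in refereed games~\cite{fk}. The new feature of our construction is that almost every clause contributes a full factor of two to the running time.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:lower} constructs the hard formulas, and Section~\ref{sec:upper} gives the matching algorithm. Section~\ref{sec:vc} treats the conflict graph parameter, and Section~\ref{sec:conclusion} lists open problems.

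\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation}. Logarithms are binary, $[n]=\{1,\dots,n\}$, and $h$ is the binary entropy function. We use the estimate $\sum_{j\le\theta r}\binom rj\le2^{h(\theta)r}$ for $\theta\le1/2$. For a set $V$ of assigned variables, $\prt(V)$ is their sum modulo $2$, and we call $V$ odd or even accordingly.

\noindent\textbf{Problem formulation}. A QBF has the form $Q_1x_1\cdots Q_nx_n\,\F$, where $\F$ is a CNF with $m\ge2$ clauses, none of them tautological. The players $\exists$ and $\forall$ assign their variables in order, and $\exists$ wins if $\F$ is satisfied. A \emph{position} of length $i$ is an assignment to $x_1,\dots,x_i$. It is \emph{winning} if $\exists$ can force a win from it, and \emph{losing} otherwise. The \emph{conflict graph} joins two clauses if some variable occurs in them with opposite signs.

\noindent\textbf{The search tree}. As in~\cite{williams,cy}, a \emph{state} $(i,R)$ consists of a level $i$ and a set $R$ of clauses. Its value is the truth value of the QBF formed by the clauses of $R$ after all literals on $x_1,\dots,x_i$ are removed. A state $(n,R)$ is true exactly if $R=\varnothing$. For $i<n$, let $P$ and $N$ be the sets of clauses containing $x_{i+1}$ and $\neg x_{i+1}$, which we call the two \emph{sides}. The children of $(i,R)$ have level $i+1$ and the following clause sets.
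\begin{itemize}
\item If $R$ meets both sides, the state \emph{branches} into $R\setminus P$ and $R\setminus N$.
\item Otherwise, the only child is $R\setminus(P\cup N)$ if $Q_{i+1}=\exists$, and $R$ if $Q_{i+1}=\forall$.
\end{itemize}
The value of a state is the disjunction or conjunction of the values of its children, according to $Q_{i+1}$. Unfolding this recursion without merging equal states gives the \emph{search tree}. The \emph{weight} of $(i,R)$ is $2^{|R|}$, which is at least the total weight of its children. Thus any antichain below a node weighs at most as much as that node, and depth-first search evaluates $(i,R)$ in $O^*(2^{|R|})$ time.

\noindent\textbf{The model}. A stored true state records that a set of positions is winning. We allow a broad class of such records.

\begin{definition}\label{def:model}
An \emph{entry} is a pair $(i,\Gamma)$, where $\Gamma$ is a conjunction of literals and of subclauses of clauses of $\F$, all on $x_1,\dots,x_i$. It \emph{contains} the positions of length $i$ that satisfy $\Gamma$.

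An \emph{ordered memoized search} maintains a table of entries, initially empty. It may delete entries at no cost. In one \emph{step}, it may insert any entry such that every position $\alpha$ in that entry satisfies one of the following conditions:
\begin{enumerate}[(a)]
\item $\alpha$ already satisfies every clause of $\F$;
\item some entry of the table contains $\alpha$;
\item the next variable is existential and one of the two extensions of $\alpha$ is contained in an entry of the table, or it is universal and each of them is.
\end{enumerate}
The search ends when an entry contains the empty position.
\end{definition}

By induction, every position in an inserted entry is winning. The model charges only for certifying that a true formula is true. Exploring false states and deciding what to store are free, so lower bounds cover randomized and clairvoyant policies as well. We give two instances.

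\emph{Memoization of states.} Represent a state $(i,R)$ by the conjunction of the clauses outside $R$, each truncated to $x_1,\dots,x_i$. This entry contains exactly the positions whose unsatisfied clauses all lie in $R$. Concluding that a state is true because $R=\varnothing$ is a step of type (a). Concluding it from a stored true state $(i,R')$ with $R'\supseteq R$ is of type (b), and concluding it from its children is of type (c). Values held on the recursion stack count as entries.

\emph{Level-ordered cube resolution}~\cite{gnt,jm}. Here the axioms are cubes that satisfy $\F$. Two cubes may be resolved on a universal variable from the innermost quantifier block that they mention. From each new cube, the existential literals to the right of all its universal literals are dropped. Represent a cube by an entry whose level is the end of its innermost block. An axiom is inserted at level $n$ by (a), and a resolvent at the level of its premises by (b). The level is then lowered by (c), one variable at a time. Each inference takes at most $n+1$ steps and two extra entries. Theorem~\ref{thm:lower} therefore also gives a length--space trade-off for this proof system.

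\section{A Lower Bound for Memoized Search}\label{sec:lower}
Before giving the construction, we describe its two parts.
\begin{itemize}
\item The clauses play knockout tournaments in which $\forall$ decides the matches. Each match is a branching that removes only one unsatisfied clause, so there are nearly $2^m$ plays. Many plays lead to the same survivors, which is why a large table helps.
\item Between rounds, $\exists$ may start a short audit that compares the parities of two consecutive sets of matches. The audits ensure that one entry helps with only one outcome of one such set. A small table must then recompute almost every round for almost every outcome of the previous one.
\end{itemize}

\subsection{The hard formulas}
Fix $m$ and $s$, and let $M$ be an integer with $2(s+3)\le M\le m/2$, to be chosen later. Let $K\ge1$ be the largest integer with $2^K(s+3)\le M$. Put $L=2K$ and $\ell=\lceil\log m\rceil$.

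\noindent\textbf{Tournaments}. A tournament starts with $M$ empty clauses, each forming its own \emph{group}. In a round, the groups are paired, with at most one left over. For each pair we create a universal \emph{match variable} $u$. We add $u$ to every clause of one group and $\neg u$ to every clause of the other, and then merge the two groups. By induction, under any assignment to its matches, a group has exactly one clause that they do not satisfy. We call this clause its \emph{survivor}.

Take two disjoint tournaments with $K$ rounds each. Let $U_{2j-1}$ and $U_{2j}$ be the match variables of round $j$ in the first and second tournament, respectively. We call $U_t$ \emph{stage} $t$ and write $w_t=|U_t|$. Each tournament ends with $\lceil M/2^K\rceil\le2(s+3)$ groups, and this number also bounds $w_L$. Every match reduces the number of groups by one. Therefore,
\begin{equation}\label{eq:sizes}
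w_t\ge\lfloor M/2^K\rfloor\ge s+3\quad(t\in[L]),\qquad \sum_{t=1}^{L-1}w_t\ge2M-6(s+3).
\end{equation}

\noindent\textbf{Audits}. Set $U_0=U_{L+1}=\varnothing$ and $V_t=U_{t-1}\cup U_t$ for $t\in[L+1]$. Let $b_t=1$ for $t\le L$ and $b_{L+1}=0$. Audit $t$ lets $\exists$ claim that $\prt(V_t)=b_t$. The quantifier prefix is
$$\forall U_1\,A_1\,\forall U_2\,A_2\cdots\forall U_L\,A_L\,A_{L+1},$$
$$A_t=\exists f_t\;\exists y_1\forall d_1\cdots\exists y_\ell\forall d_\ell\;\exists(\text{gate variables}).$$
Every audit has its own variables, but we show the index $t$ only on its \emph{flag} $f_t$.

Give the variables of $V_t$ the $\ell$-bit addresses $0,\dots,|V_t|-1$, and regard every unused address as holding the value $0$. Define
$$c_0=b_t,\qquad c_j=y_j\oplus(d_j\wedge c_{j-1})\quad(j\in[\ell]).$$
Here $y_j$ is the claimed parity of the values whose addresses start with $d_1\cdots d_{j-1}0$, and $c_j$ is the resulting claim for $d_1\cdots d_j$. Read $d=d_1\cdots d_\ell$ as an address. A circuit with $O(\ell)$ gates of fan-in at most two computes, for $j\in[\ell]$ and $b\in\{0,1\}$,
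$$a_{j,b}=f_t\wedge[d_j\ne b],\qquad e_b=f_t\wedge[c_\ell=b],\qquad o=\neg\bigl(f_t\wedge[d\ge|V_t|]\wedge c_\ell\bigr).$$
The gate variables represent the gates of this circuit. The \emph{control clauses} of the audit are the $O(1)$ clauses defining each gate, the unit clause $(o)$, the clauses $(f_t\vee\neg y_j)$ for $j\in[\ell]$, and the clauses $(\neg f_{t'}\vee\neg f_t)$ for $t'<t$.

Finally, we connect the audit to the tournaments. Consecutive stages belong to different tournaments, so each tournament clause $C$ contains at most one variable of $V_t$. If it contains none, add $f_t$ to $C$. Otherwise, let $p_1\cdots p_\ell$ be the address of this variable, and let $b$ be the value that falsifies its literal in $C$. Add $a_{1,p_1},\dots,a_{\ell,p_\ell}$ and $e_b$ to $C$. If $f_t=0$ and the gates are correct, all these added literals are false.

\begin{lemma}\label{lem:audit}
Suppose that play has reached $f_t$, all earlier flags are $0$, and the control clauses of all earlier audits are satisfied. Then setting $f_t=1$ gives a winning position if and only if $\prt(V_t)=b_t$. Moreover, the QBF is true.
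\end{lemma}
\begin{proof}
Suppose that $\prt(V_t)=b_t$. Then $\exists$ reports every $y_j$ truthfully and evaluates the gates correctly. Thus $c_\ell$ is the value at address $d$, and $o=1$. A tournament clause without a variable of $V_t$ is satisfied by $f_t$. A clause whose variable has address $p\ne d$ is satisfied by some $a_{j,p_j}$. A clause whose variable has address $d$ is satisfied either by that variable or by $e_{c_\ell}$. In later audits, $\exists$ satisfies the control clauses by setting the flag and all $y_j$ to $0$ and evaluating the gates correctly.

Suppose that $\prt(V_t)\ne b_t$, so that the claim $c_0$ is wrong. Whenever $c_{j-1}$ is wrong, one choice of $d_j$ makes $c_j$ wrong, and $\forall$ makes this choice. We may assume that $\exists$ satisfies all control clauses, since otherwise $\forall$ wins. As $o=1$ and $c_\ell$ is wrong, $d$ is the address of a variable $u$ with value $1-c_\ell$. No literal assigned so far satisfies the survivor $C$ of the group of $u$. All later flags must be $0$, so $\forall$ wins by falsifying the remaining match literals of $C$.

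For the last assertion, $\exists$ keeps the flags at $0$ until the first $t$ with $\prt(V_t)=b_t$. If no $t\le L$ qualifies, then all stages are even, and $t=L+1$ qualifies.
\end{proof}

\subsection{What one entry can contain}
A position is \emph{quiet} if all flags and all variables $y_j,d_j$ that it assigns are $0$, and all gate variables that it assigns are correct. A quiet position is determined by its length and its match variables. For $1\le t<L$, a \emph{$t$-position} is a quiet position that assigns $f_t$ but not $f_{t+1}$.

\begin{lemma}\label{lem:losing}
A $t$-position is losing if $U_t$ is odd and $U_{t+1}$ is either odd or not completely assigned.
\end{lemma}
\begin{proof}
As long as no flag is raised, $\forall$ plays so that $U_t,\dots,U_L$ are all odd. Then $\prt(V_{t'})\ne b_{t'}$ for every $t'>t$. Violating a control clause loses for $\exists$, and so does raising a flag, by Lemma~\ref{lem:audit}. If $\exists$ does neither, the final survivors remain unsatisfied.
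\end{proof}

\begin{lemma}\label{lem:entry}
Let $E$ be an entry all of whose positions are winning. Then the $t$-positions in $E$ all agree on $U_t$, or they all assign $U_{t+1}$ completely and agree on it.
\end{lemma}
\begin{proof}
Let $E=(i,\Gamma)$ contain a $t$-position. The matches among $x_1,\dots,x_i$ form a forest, with one tree for each current group that has played a match. Substitute the quiet values for the audit variables in $\Gamma$. Each nonconstant conjunct is now a match literal or a disjunction of match literals from one tournament clause. In either case, its variables belong to a single tree. Hence the set of $t$-positions in $E$ is a Cartesian product over the trees.

Stages $t$ and $t+1$ belong to different tournaments. Therefore, the variables of $U_t$ and the assigned variables of $U_{t+1}$ are the roots of distinct trees, and the projection of our set onto them is a subcube. If the lemma fails, this subcube has a free coordinate in $U_t$. If $U_{t+1}$ is completely assigned, it also has one in $U_{t+1}$. We can set these coordinates so that Lemma~\ref{lem:losing} applies, and obtain a losing position in $E$.
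\end{proof}

A \emph{label} of stage $t$ is an assignment to $U_t$. If an inserted entry contains $t$-positions, it \emph{owns} their common label of stage $t$ when there is one, and their common label of stage $t+1$ otherwise. The level of the entry determines $t$, so each entry owns at most one label.

\subsection{Counting steps}
Fix a search with at most $S=2^s$ entries. A \emph{$t$-checkpoint} is a $t$-position whose last variable is $f_t$. A label of stage $t<L$ \emph{occurs} in an interval of steps if an entry inserted during that interval contains a $t$-checkpoint with this label. By Lemma~\ref{lem:entry}, such an entry owns the label. In particular, at most one label occurs per step.

\begin{lemma}\label{lem:interval}
Let $1\le t\le L-2$. If $S+1$ distinct labels of stage $t$ occur in an interval $I$, then at least $2^{w_{t+1}-1}-S$ labels of stage $t+1$ occur in $I$. Moreover, at least $2^{w_1-1}$ labels of stage $1$ occur in the whole search.
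\end{lemma}
\begin{proof}
Call the entries present at the start of $I$ \emph{old}, and those inserted during $I$ \emph{new}. Some label $\lambda$ of stage $t$ occurs in $I$ and is not owned by an old entry. Let $\alpha$ be a $t$-checkpoint with label $\lambda$ in a new entry. Since $\alpha$ is winning, $\lambda$ is even by Lemma~\ref{lem:losing}.

Let $\lambda'$ be an even label of stage $t+1$ that no old entry owns. There are at least $2^{w_{t+1}-1}-S$ choices. Let $\beta$ be the $(t+1)$-checkpoint with label $\lambda'$ that extends $\alpha$. An entry containing any position on the path from $\alpha$ to $\beta$ owns $\lambda$ or $\lambda'$, so it is not old.

We show by induction along this path that each position lies in a new entry. Suppose that this holds for $\pi\ne\beta$, and consider the first new entry containing $\pi$. When it is inserted, no entry of the table contains $\pi$, so (b) does not apply. Neither does (a), since a quiet position leaves the survivors unsatisfied. Hence (c) applies.

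If the next variable is universal, both extensions of $\pi$ are in the table. If it is existential, some winning extension is in the table, and we claim that only the quiet extension can be winning. A wrong gate value or a value $y_j=1$ makes the control clauses unsatisfiable. The value $f_{t+1}=1$ loses by Lemma~\ref{lem:audit}, because $\prt(V_{t+1})=0\ne b_{t+1}$. In all cases, the next position of the path lies in an entry of the table, which must be new. Thus $\beta$ lies in a new entry, and $\lambda'$ occurs in $I$.

For the last assertion, apply the same induction to the whole search, starting from the empty position. There are no old entries, and $\lambda'$ may be any even label of stage $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider an interval in which at least $2^{w_t-1}-S$ labels of stage $t$ occur. Cut it whenever $S+1$ distinct labels of this stage have occurred since the previous cut. Each complete piece has exactly $S+1$ such labels. By~\eqref{eq:sizes}, the number of complete pieces is at least
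$$\left\lfloor\frac{2^{w_t-1}-S}{S+1}\right\rfloor\ge2^{w_t-s-3}.$$
Start with the whole search, and alternate this division with Lemma~\ref{lem:interval} for $t=1,\dots,L-1$. The number of disjoint nonempty intervals obtained, and hence the number of steps, is at least
\begin{equation}\label{eq:steps}
\prod_{t=1}^{L-1}2^{w_t-s-3}\ge2^{2M-(L+5)(s+3)}.
\end{equation}

It remains to choose $M$. Put $\Lambda=s\log(m/s)\ge s$. For every admissible $M$, we have $L\le2\log(m/s)\le2s$ and $\ell\le s$. The $O(L\ell+L^2)$ control clauses therefore number at most $\kappa\Lambda$ for an absolute constant $\kappa$. Take $M=\lfloor(m-\kappa\Lambda)/2\rfloor$. If $M<2(s+3)$, then $m=O(\Lambda)$, and the theorem is trivial for large $c_1$. Otherwise, the formula has at most $m$ clauses and $O(m)$ variables, and~\eqref{eq:steps} is $2^{m-O(\Lambda)}$.
\end{proof}

\section{A Matching QBF Algorithm}\label{sec:upper}
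\subsection{Algorithm description}
The worst branching deletes one clause $a$ in one child and one clause $b$ in the other. If the remaining clause of the pair is deleted soon afterwards, the two subtrees may reach the same state. To detect such coincidences with little memory, we mark a few clauses. When a marked clause takes part in such a branching, we explore the two subtrees together.

The algorithm uses a small constant $\rho>0$ and a large constant $C$, both fixed below, and an integer parameter $z\ge C$. Fix a state $(i_0,R_0)$ with $r=|R_0|>Cz$, and a set $Z\subseteq R_0$ of $z$ \emph{marked} clauses.

\begin{definition}
A \emph{batch} $(i,X,\B)$ consists of a nonempty set $\B$ of states of level $i$, identified with their clause sets, and a set $X$ contained in all of them. Its \emph{hidden} clauses are $H=(\bigcup\B)\setminus X$.

The \emph{batch tree} has root $(i_0,R_0,\{R_0\})$. A batch is a leaf if $i=n$ or $|X|\le\rho r$. Otherwise, let $P,N$ be the sides of $x_{i+1}$, and let $\B'$ be the set of children of members of $\B$, with duplicates merged.
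\begin{itemize}
\item If $X\cap P=\{a\}$, $X\cap N=\{b\}$, and $a$ or $b$ is marked, the only child batch is $(i+1,X\setminus\{a,b\},\B')$. We say that this step \emph{hides} the pair $\{a,b\}$.
\item Otherwise, partition $\B'$ according to the intersection with $X$. A class $\B''$ with intersection $X''$ gives the child batch $(i+1,X'',\B'')$.
\end{itemize}
A \emph{call} is a leaf with $i<n$ together with a member $R$ of that leaf. Its weight is $2^{|R|}$.
\end{definition}

The pairs hidden along a path are disjoint, and each contains a marked clause. A state contains at most one clause of each such pair. Therefore, every batch satisfies
\begin{equation}\label{eq:batch}
|H|\le2z,\qquad|\B|\le3^z,\qquad|R|\le|X|+z\quad(R\in\B).
\end{equation}
We take $C\ge1/\rho$, so every call has $|R|\le2\rho r$. Algorithm~\ref{alg:batch} evaluates each state from its children and is therefore correct.

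\begin{algorithm}[ht]
\footnotesize
\caption{\textsc{BatchQBF}$(i_0,R_0)$}\label{alg:batch}
\begin{algorithmic}[1]
\Require A state $(i_0,R_0)$;
\Ensure Its value;
\If{$|R_0|\le Cz$}
 \State \Return the value found by depth-first search;
\EndIf
\For{each $Z\subseteq R_0$ with $|Z|=z$}
 \State Traverse the batch tree for $Z$ and sum the weights of its calls, without evaluating them;
\EndFor
\State Select a set $Z$ with the smallest sum;
\For{each batch of the tree for $Z$, in depth-first postorder}
 \If{it has level $n$}
  \State Evaluate its members directly;
 \ElsIf{it is a leaf}
  \State Evaluate its members by \textsc{BatchQBF}, one at a time;
 \Else
  \State Evaluate its members from the child batches, and discard the child batches;
 \EndIf
\EndFor
\State \Return the value of $(i_0,R_0)$;
\end{algorithmic}
\end{algorithm}

\subsection{The weight of the calls}
A \emph{face} of $\B$ is a subset of a member of $\B$. Let $D$ be the number of faces. For a single state, $D$ is its weight, but faces shared by several states are counted once. Define the potential of a batch as
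$$\Psi=D\,\mu^{|H|}\,\gamma^{|X\cap Z|},\qquad\mu=\frac{15}{14},\quad\gamma=\frac{15}{16}.$$
Note that $1/\mu+1/\gamma=2$.

\begin{lemma}\label{lem:potential}
The leaves of the batch tree have total potential at most $2^r\gamma^z$. There are at most $2^{(1-\rho)r+1}$ leaves.
\end{lemma}
\begin{proof}
The root has potential $2^r\gamma^z$. We show that the children of a batch have total potential at most $\Psi$. Every face of a child is a face of $\B$, and $H$ gains clauses only when a pair is hidden. Since $X$ is common to all members, a uniformly random face meets $X$ in a uniformly random subset. Put $p=|X\cap P|$ and $q=|X\cap N|$, and assume by symmetry that $p\le q$.

\emph{Case 1: $q=0$.} There is one child, with the same $X$, and the potential does not increase.

\emph{Case 2: a pair is hidden.} The faces containing both clauses disappear. The potential is multiplied by at most $\frac34(\mu/\gamma)^2=\frac{48}{49}$.

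\emph{Case 3: $p\ge1$ and no pair is hidden.} There are two children, with at most $2^{-p}D$ and $2^{-q}D$ faces. If $p=q=1$, no marked clause leaves $X$, and each child has potential at most $\Psi/2$. Otherwise, their total is at most
$$\bigl((2\gamma)^{-p}+(2\gamma)^{-q}\bigr)\Psi\le\left(\tfrac8{15}+\tfrac{64}{225}\right)\Psi<\Psi.$$

\emph{Case 4: $p=0<q$.} Let $\B_P$ consist of the members that meet $P$. If $\B_P$ is empty, there is one child. It either has the same members or has potential at most $(2\gamma)^{-q}\Psi$.

Otherwise, there are two children. The first retains $X$. Its members avoid $P$, so it has lost a hidden clause. The second has lost $X\cap N$. Let $F_1$ and $F_0$ count the faces of $\B_P$ that meet and avoid $P$, respectively. Each face of the second kind extends to a face of the first kind by adding a clause of $P$, and this map is injective. Hence $Y=(F_0+F_1)/2$ satisfies $F_0\le Y\le\min\{F_1,D/2\}$.

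If the variable is universal, the children have at most $D-F_1\le D-Y$ and $2^{-q}\cdot2Y$ faces. If it is existential, they have at most $F_0\le D/2$ and $2^{-q}D$ faces. In both cases, for some $Y'\le D/2$, their total potential is at most
$$\frac{\Psi}{D}\left(\frac{D-Y'}{\mu}+\frac{Y'}{\gamma}\right)\le\frac\Psi2\left(\frac1\mu+\frac1\gamma\right)=\Psi.$$

For the second assertion, observe that $|X|+|H|$ starts at $r$, never increases, and exceeds $\rho r$ at every internal node. Whenever there are two children, it decreases in both. Thus a path has at most $(1-\rho)r+1$ binary nodes.
\end{proof}

The potential gives a saving for calls that retain few marked or hidden clauses. We next show that, for some choice of $Z$, the other calls have little weight.

\begin{lemma}\label{lem:calls}
There are constants $\rho,\delta>0$ with the following property. For every sufficiently large $C$, all $z\ge C$ and every state with $r>Cz$ clauses, some choice of $Z$ gives calls of total weight at most $2^{r-\delta z}$.
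\end{lemma}
\begin{proof}
Choose $\eta,\delta\in(0,1/2)$ with $\gamma^{1-\eta}2^{2h(\eta/2)}\le2^{-2\delta}$. Put $\theta=4^{-1/\eta}$, and choose $\rho\in(0,1/4)$ with $2\rho+h(2\rho)\le\theta/2$. A call with member $R$ is \emph{good} if $|R\cap(Z\cup H)|\le\eta z$, and \emph{bad} otherwise.

\emph{Good calls.} By~\eqref{eq:batch}, a leaf has at most $2^{2zh(\eta/2)}$ good calls. If it has any, then $|X\cap Z|\le\eta z$, so each has weight at most $D\le\gamma^{-\eta z}\Psi$. By Lemma~\ref{lem:potential}, the good calls weigh at most $2^{r-2\delta z}$ in total, for every $Z$.

\emph{Bad calls.} Let $\T$ be the ordinary search tree of $(i_0,R_0)$, and write $R_v$ for the clause set at a node $v$. The \emph{frontier} consists of the nodes that are the first on their path to satisfy $|R_v|\le2\rho r$. For a frontier node $v$, let $W_v$ consist of $R_v$ and of all clauses deleted on the path to $v$ at a branching whose retained side meets $R_v$. These objects do not depend on $Z$.

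Trace each call back through the batch tree, choosing one parent of its state at each level. This identifies the call with a node of $\T$. A path in $\T$ determines the corresponding path in the batch tree, and calls lie at leaves. Hence distinct calls give distinct nodes, and these nodes form an antichain. Each lies at or below a frontier node $v$, and the calls at or below $v$ weigh at most $2^{|R_v|}$ in total.

If one of these calls is bad, with member $R$, then
\begin{equation}\label{eq:bad}
|W_v\cap Z|>\eta z.
\end{equation}
Indeed, every marked clause of $R$ belongs to $R_v\subseteq W_v$. An unmarked clause $a\in R\cap H$ was hidden together with a marked clause $b$, at a branching where the path retained $a$ and deleted $b$. If this branching precedes $v$, then $b\in W_v$ because $a\in R_v$. Otherwise, $b\in R_v$. These partners $b$ are distinct and lie outside $R$, which proves~\eqref{eq:bad}.

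Next we show that $W_v$ is rarely large. Fix $J\subseteq R_0$ and walk down $\T$ at random. At a branching where exactly one side meets $J$, retain that side. At any other branching, toss a fair coin. On the path to a frontier node $v$ with $R_v=J$, every forced move follows the path, and every coin toss deletes a clause outside $W_v$. The walk thus reaches $v$ with probability at least $2^{|W_v|-r}$. These events are disjoint. Summing over the at most $2^{h(2\rho)r}$ possible sets $J$ gives
$$\sum_v2^{|W_v|}\le2^{r+h(2\rho)r}.$$
Consequently, the frontier nodes with $|W_v|>\theta r$ have total weight at most
$$2^{2\rho r}\cdot2^{-\theta r}\cdot2^{r+h(2\rho)r}\le2^{r-\theta r/2}\le2^{r-z},$$
provided that $C\ge2/\theta$.

Now choose the $z$ elements of $Z$ at random without replacement. If $|W_v|\le\theta r$, any $j$ specified draws all fall in $W_v$ with probability at most $\theta^j$. Therefore,~\eqref{eq:bad} has probability at most $2^z\theta^{\eta z}=2^{-z}$. The whole frontier weighs at most $2^r$, so the expected weight of the bad calls is at most $2\cdot2^{r-z}$. For some $Z$, all calls together weigh at most $3\cdot2^{r-2\delta z}$. This is at most $2^{r-\delta z}$ when $C\ge2/\delta$.
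\end{proof}

\subsection{Time and space}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Measure time in units of a fixed, sufficiently large polynomial in $n$ and $m$. Put $\tau=\delta/(2\log(4/\rho))<1$. We prove by induction on $r$ that a state with $r$ clauses takes at most
$$g(r)=2^r\min\{1,(Cz/r)^{\tau z}\}$$
units, where $g(0)=1$. For $r\le Cz$, this is the bound for depth-first search.

Let $r>Cz$. By~\eqref{eq:batch} and Lemma~\ref{lem:potential}, the work outside the recursive calls is at most
$$\left(\binom rz+1\right)3^z\,2^{(1-\rho)r+1}\le2^{(1-\rho/2)r}$$
for large $C$, since $\binom rz\le2^{h(1/C)r}$. The calls with $|R|\le\rho r/4$ take at most $3^z2^{(1-\rho)r+1}2^{\rho r/4}\le2^{(1-\rho/2)r}$ units. Since $(r/Cz)^{\tau z}\le2^{r/C}$, we have $g(r)\ge2^{r-r/C}$. For large $C$, these two contributions together are thus at most $g(r)/2$. By Lemma~\ref{lem:calls} and induction, the remaining calls take at most
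$$2^{r-\delta z}\left(\frac{4Cz}{\rho r}\right)^{\tau z}=2^{-\delta z/2}g(r)\le g(r)/2$$
units. This completes the induction.

Every recursive call is made at a higher level. The traversals on the stack therefore hold $O(1)$ batches per level, which amounts to $O(n3^z)$ states.

Finally, take $z=\lfloor s/C\rfloor$. If $z<C$, then $m\le2^s$ is bounded by a constant, and depth-first search suffices. Otherwise, $3^z\le2^s$ and $g(m)\le2^m(s/m)^{\tau s/(2C)}$, which proves the theorem with $c_2=\tau/(2C)$.
\end{proof}

\section{A Lower Bound for Conflict Graph MVC}\label{sec:vc}
Clauses with only negative literals never conflict with each other, so any number of them can be left outside a vertex cover. We store a SAT instance in such clauses. Almost every clause in the cover then encodes a free choice among $k$ values.

\begin{lemma}\label{lem:reduction}
Fix $k\ge3$ and $\xi>0$. Given a CNF with $n_0$ variables and $m_0$ clauses, one can construct in polynomial time a QBF of clause width at most $k$ and prefix $\exists^*\forall^*\exists^*$ that is true if and only if the CNF is satisfiable, and that has
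$$\mvc\le(1+\xi)\frac{n_0}{\log k}+O\bigl((m_0n_0)^{1/k}+\sqrt{n_0}\bigr).$$
\end{lemma}
\begin{proof}
Choose a constant $t$ such that $b=\lfloor t\log k\rfloor$ satisfies $t/b\le(1+\xi)/\log k$. Partition the variables into $G=\lceil n_0/b\rceil$ sets of size at most $b$. For each set, fix a map from $[k]^t$ onto its assignments. By repeating clauses, assume that $m_0$ is a power of two.

The first block consists of existential variables $x_{g,j,a}$ for $g\in[G]$, $j\in[t]$ and $a\in[k]$. Add the $tG$ \emph{choice clauses} $\bigvee_{a\in[k]}x_{g,j,a}$. The second block consists of $\log m_0$ universal bits, which name a clause $\iota$ of the CNF. The third block begins with $\log n_0+O(1)$ existential bits, which name a pair $(g,\omega)\in[G]\times[k]^t$.

A \emph{decoder} for bits $y_1,\dots,y_d$ has a variable $p_v$ in the third block for each binary string $v$ of length at most $d$. It has a unit clause asserting the variable of the empty string, and the clauses
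$$p_v\wedge[y_{|v|+1}=c]\ \rightarrow\ p_{vc}\qquad(|v|<d,\ c\in\{0,1\}).$$
These $O(2^d)$ clauses have width at most $3$. They force the \emph{indicator} $p_{y_1\cdots y_d}$ to be true, and they can be satisfied with all other indicators of length $d$ false.

Split the bits of $(\iota,g,\omega)$ into $k$ nearly equal pieces. Separately, split the bits of $(g,\omega)$ into two nearly equal pieces. Attach a decoder to each of these $k+2$ pieces, using $O((m_0n_0)^{1/k}+\sqrt{n_0})$ clauses in total. Then add the following negative clauses.
\begin{enumerate}[(i)]
\item Consider any string for $(\iota,g,\omega)$ in which $(g,\omega)$ is not a valid pair, or in which the assignment that $\omega$ gives to the $g$-th set satisfies no literal of clause $\iota$. Add the clause consisting of the negations of its $k$ indicators.
\item For each valid pair $(g,\omega)$, with indicators $p$ and $p'$, add $(\neg p\vee\neg p'\vee\neg x_{g,j,a})$ for all $j\in[t]$ and $a\ne\omega_j$.
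\end{enumerate}
The choice clauses and decoder clauses form a vertex cover of the conflict graph of the stated size.

Given a satisfying assignment, $\exists$ encodes it by making exactly one variable true in each choice clause. For any $\iota$, $\exists$ names a set $g$ whose assignment satisfies clause $\iota$, together with its code $\omega$, and makes only the forced decoder variables true. All clauses are then satisfied.

Conversely, fix a winning assignment to the first block. For each $g$ and $j$, select $a_{g,j}$ such that $x_{g,j,a_{g,j}}$ is true. These digits encode an assignment to the CNF. Consider any $\iota$ and a winning reply $(g,\omega)$. By (i), the pair is valid and its assignment satisfies clause $\iota$. By (ii), $\omega_j=a_{g,j}$ for all $j$. Hence the encoded assignment satisfies every clause.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Write $k-\varepsilon=k^{1-\xi}$ and apply Lemma~\ref{lem:reduction}. For $m_0\le n_0^{k-1}/\log n_0$, the error term is $o(n_0)$. The assumed algorithm decides the resulting QBF in $2^{(1-\xi^2)n_0+o(n_0)}$ time.
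\end{proof}

The saving $\xi^2$ does not otherwise depend on $k$. Thus an $O^*(k^{(1-\xi)\mvc})$ bound with one $\xi>0$ for all $k$ would give a single base below $2$ for CNF-SAT with any polynomial number of clauses.

\section{Conclusion}\label{sec:conclusion}
For $\log m\le s\le m/2$, ordered memoized search with $2^s$ entries has optimal worst-case time $2^{m-\Theta(s\log(m/s))}$ on QBFs with $m$ clauses, up to polynomial factors. The exponential space in~\cite{williams,cy} is therefore inherent in the method. The bound $O^*(k^{\mvc})$ has an optimal base unless CNF-SAT with $n^{k-1}/\log n$ clauses of arbitrary width admits an exponential speedup.

We have not determined the constant in the trade-off. It also remains open whether an algorithm outside our model, such as one based on unrestricted cube resolution, can decide QBF in $O^*((2-\varepsilon)^m)$ time and polynomial space.

\section*{Disclosure of LLM Usage}
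This paper, including its proofs, was produced by a language model. The proofs use no computer calculations and have not been formally verified.

\end{document}
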